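\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Three Exponents for Two-Sample Testing of Functional Data under a Covering Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
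We determine, up to a factor $N^{o(1)}$, how many functions are needed to test the equality of two distributions on a function space when most of the mass of one of them lies in $N$ unit balls with unknown centres. Under the alternative, a fixed fraction of the mass has to be moved further than $(\log N)^{a}$, where $a>0$ is fixed. The answer depends on the norm. It is $N^{2/3}$ in $L^{p}$ for $1\le p\le2$, it is $N^{4/5}$ in $L^{p}$ for $2<p<\infty$ provided that $a>p/2$, and it is $N$ under the supremum norm. The upper bounds are attained by Maximum Mean Discrepancy (MMD) permutation tests with data-dependent kernels, and they do not involve the size of an observation mesh. The lower bounds apply to all tests. On any fixed mesh the exponent is $2/3$ for every $p$, so this exponent survives refinement of the mesh exactly when $p\le2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

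A two-sample test for functional data should keep its power as the functions are recorded on finer meshes. It also needs a notion of distance between functions. The usual choice is the $L^{2}$ norm, although stronger norms, and the supremum norm in particular, are more natural when a short spike counts as a large difference. This paper shows that the two issues are linked. The number of observations required for a guarantee that is uniform in the mesh is governed by the norm.

Our starting point is the work of Wynne and Duncan \cite{WD}, who raised both issues. They carried the kernel test of Gretton et al.\ \cite{Gretton} over to function spaces by mapping the data into a Hilbert space through a map $T$ and applying a squared-exponential or inverse multi-quadric kernel there. They proved that these kernels are characteristic when $T$ is continuous and injective, which was extended by Ziegel et al.\ \cite{ZGD}. Such results give consistency on every separable Banach space. They do not say how many observations are needed, how $T$ should be chosen, or whether anything is lost by passing through a Hilbert space.

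Quantitative results are available for related questions. Hagrass et al.\ \cite{HSL} construct minimax optimal kernel tests on general domains, over classes of alternatives defined through the kernel. Banerjee \cite{Ban} studies the Pitman efficiency of a projection test for functional data. Vayer and Gribonval \cite{VG} bound Wasserstein distances by MMD on classes of distributions in finite dimension, and Lei \cite{Lei} obtains rates for estimating a functional distribution in Wasserstein distance through covering numbers.

The closest earlier work comes from property testing. On an alphabet of $N$ letters, the two-sample problem at a fixed total variation distance needs of order $N^{2/3}$ observations \cite{Batu,Valiant,CDVV}, far fewer than are needed to estimate the distributions. Do Ba et al.\ \cite[Section 6]{DoBa} consider separation in Wasserstein distance for distributions on a bounded subset of $\ell_{1}^{D}$ whose supports split into $N$ small clusters. For a fixed ratio of diameter to separation, and up to logarithms, they obtain $N^{2/3}$ when the cluster centres are given, and $N$ when they are not, by first learning them. Goldreich and Ron \cite{GR} obtain $N^{2/3}$ for distributions on long binary strings with at most $N$ support points. For unknown centres in unrestricted dimension we know of no earlier improvement on either the lower bound $N^{2/3}$ or the nearly linear upper bound.

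Our aim is to close this gap in the spaces $L^{p}([0,1])$ and $C([0,1])$. We assume that most of the mass of one distribution lies in $N$ unknown unit balls, and that a fixed fraction of mass must be moved further than $R$ to obtain the other distribution. The contributions are the following.

\begin{enumerate}
\item We prove a dimension-free lower bound on the MMD of powers of the inverse multi-quadric kernel. It yields a kernel test in $L^{p}$, $1\le p\le2$, which uses $N^{2/3+o(1)}$ observations whenever $R\to\infty$.
\item For $2<p<\infty$ we give a kernel test, with maps $T$ centred at data points, which uses $N^{4/5+o(1)}$ observations whenever $R/(\log N)^{p/2}\to\infty$.
\item We prove that for every $p>2$ and $R\le N$, any test needs $N^{4/5-o(1)}$ observations, already on a mesh of size polynomial in $N$.
\item We prove that under the supremum norm, if $\log R=o(\sqrt{\log N})$, any test needs $N^{1-o(1)}$ observations. In this case learning the centres first is essentially optimal.
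\end{enumerate}

Section \ref{sec:model} sets up the problem and states the main theorem. Section \ref{sec:mmd} recalls the kernel test and gives the lower bound on MMD. Section \ref{sec:upper} constructs the tests and Section \ref{sec:lower} shows that their exponents cannot be improved. Section \ref{sec:conclusion} discusses what remains open. Proofs are in the Appendix.

\section{Modelling Functional Data by Covering Numbers}\label{sec:model}

Let $\calX$ be a real, separable Banach space. We write $B(x,t)$ for a closed ball, and $A^{t}$ for the set of points at distance at most $t$ from a set $A$. Put $\calX_{p}=L^{p}([0,1])$ for $1\le p<\infty$ and $\calX_{\infty}=C([0,1])$. Functions recorded on a mesh of size $D$ form a subspace of $\calX_{p}$ isometric to $\ell_{p}^{D}$, consisting of step functions if $p<\infty$ and of piecewise linear functions if $p=\infty$.

Throughout, $\alpha,\beta,\eta\in(0,1)$ are fixed with $\alpha+\beta<1$. The letters $c,C$ denote positive constants depending only on $\alpha,\beta,\eta,p$, and $R\ge1$.

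\begin{definition}\label{def:class}
A pair $(P,Q)$ of Borel probability measures on $\calX$ is an \emph{$(N,R)$-alternative} if
\begin{enumerate}
\item some union of at most $N$ closed unit balls has $P$-measure at least $1-\eta/2$, and
\item $P(A)\ge Q(A^{R})+\eta$ for some Borel set $A$.
\end{enumerate}
The \emph{sample complexity} $n^{*}(\calX;N,R)$ is the least $n$ for which some test, possibly randomised and based on $n$ independent observations from each of $P$ and $Q$, rejects with probability at most $\alpha$ whenever $P=Q$ and with probability at least $1-\beta$ for every $(N,R)$-alternative.
\end{definition}

The second condition is separation in the sense of Prokhorov. It implies that $\norm{x-y}>R$ with probability at least $\eta$ under every coupling of $x\sim P$ and $y\sim Q$. The unit radius in the first condition only fixes the scale, and every $P$ satisfies that condition for some $N$. Nothing further is assumed about $Q$. A test may use $N$ and $R$, but it is not told the centres.

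\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$ and $a>0$, and assume $a>p/2$ if $2<p<\infty$. Then, as $N\to\infty$,
\[
n^{*}\big(\calX_{p};N,(\log N)^{a}\big)=
\begin{cases}
N^{2/3+o(1)} & \text{if } 1\le p\le 2,\\
N^{4/5+o(1)} & \text{if } 2<p<\infty,\\
N^{1+o(1)} & \text{if } p=\infty.
\end{cases}
\]
\end{theorem}

This follows at once from Theorems \ref{thm:upper} and \ref{thm:lower} below, which cover wider ranges of $R$.

\begin{remark}\label{rem:fixed}
The larger exponents require both unknown centres and an unbounded mesh. If the centres are known and $R\ge2$, recording the first ball that contains each observation reduces the problem to $N+1$ letters, so $O(N^{2/3})$ observations suffice in any space \cite{CDVV}. If the mesh size $D$ is fixed, the norm is within a factor $\sqrt D$ of a Euclidean norm, so Theorems \ref{thm:upper}(ii) and \ref{thm:lower}(i) give $n^{*}(\ell_{p}^{D};N,R)=N^{2/3+o(1)}$ for every $p$ whenever $R\to\infty$.
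\end{remark}

\section{Maximum Mean Discrepancy}\label{sec:mmd}

This section provides the two tools behind our tests. Subsection \ref{sub:test} bounds the power of the kernel test in terms of MMD, and Subsection \ref{sub:imq} bounds MMD from below.

\subsection{The Kernel Two-Sample Test}\label{sub:test}

A kernel $k$ is always bounded, Borel measurable and positive definite. For finite measures $P,Q$ put
\[
\MMD_{k}(P,Q)^{2}=\iint k(x,y)\,d(P-Q)(x)\,d(P-Q)(y).
\]
Given $x_{1},\dots,x_{n}\sim P$ and $y_{1},\dots,y_{n}\sim Q$ with $n\ge2$, the unbiased estimator of this quantity \cite{Gretton} is
\[
U=\frac{1}{n(n-1)}\sum_{i\ne j}h_{ij},\qquad h_{ij}=k(x_{i},x_{j})+k(y_{i},y_{j})-k(x_{i},y_{j})-k(x_{j},y_{i}).
\]
The \emph{$k$-test} rejects if at most a fraction $\alpha/2$ of the permutations of the pooled sample give a statistic at least as large as $U$. By exchangeability it has level $\alpha/2$. The next lemma is a standard second moment bound, compare \cite{KBW}.

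\begin{lemma}\label{lem:power}
Let $\mu=(P+Q)/2$ and $\sigma_{k}^{2}=\iint k^{2}\,d\mu\,d\mu$. There is $C_{1}=C_{1}(\alpha,\beta)\ge1$ such that the $k$-test rejects with probability at least $1-\beta/2$ whenever $\MMD_{k}(P,Q)>0$ and $n\,\MMD_{k}(P,Q)^{2}\ge C_{1}\sigma_{k}$.
\end{lemma}

\subsection{Powers of the Inverse Multi-Quadric Kernel}\label{sub:imq}

On a real, separable Hilbert space $\calY$, and for an integer $d\ge1$, define
\[
k^{(d)}(x,y)=\big(1+\norm{x-y}_{\calY}^{2}\big)^{-d/2}.
\]
Wynne and Duncan \cite{WD} obtain the inverse multi-quadric kernel by averaging a Gauss kernel over one Gaussian projection. Averaging over $d$ projections gives $k^{(d)}$, and a suitable choice of $d$ makes the characteristic property quantitative. The proof places balls around projected points, an idea familiar from locality-sensitive hashing \cite{AI}.

\begin{proposition}\label{prop:imq}
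Let $P,Q$ be Borel measures on $\calY$ of mass at most one, let $S\subset\calY$ have at most $N$ points, and let $\lambda>0$. Then
\[
(5^{d}N)^{1/2}\,\MMD_{k^{(d)}}(P,Q)\ \ge\ (1-e^{-d})P(S^{1})-Q(S^{\lambda})-N(5/\lambda)^{d}.
\]
\end{proposition}

For $\lambda\ge25$ we shall always take $d=\lceil\log(32/\eta)\rceil+\lceil3\log N/\log(\lambda/5)\rceil$, so that
\begin{equation}\label{eq:d}
e^{-d}\le\frac{\eta}{32},\qquad \Big(\frac5\lambda\Big)^{d}\le\frac{\eta}{32N^{3}},\qquad 5^{d}\le CN^{C/\log\lambda}.
\end{equation}

\section{Resolution Independent Tests}\label{sec:upper}

\subsection{Construction of the Kernels}

Regions of high probability inflate $\sigma_{k}$. As in the discrete problem \cite{Batu,DK}, we locate them with a pilot sample and treat them separately. Let $m=\lfloor\eta^{2}n/(32C_{1})\rfloor$ and let $Z$ consist of $m$ observations from each of $P$ and $Q$. Divide $Z^{R/2}$ into at most $2m$ \emph{cells} by assigning each point to its nearest pilot point, breaking ties by index, and put $W=\calX\setminus Z^{R/2}$. The first kernel is
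\[
k_{0}(x,y)=\one\{x\text{ and }y\text{ lie in the same cell}\}.
\]
The second kernel $k_{1}$ lives on $W$ and depends on the space.

For $1\le p\le2$, Schoenberg's theorem \cite{Sch} gives a map $T$ from $L^{p}$ into a separable Hilbert space with $\norm{T(x)-T(y)}^{2}=(\norm{x-y}/2)^{p}$. We take $\lambda=(R/2)^{1/2}$ and
\begin{equation}\label{eq:k1small}
k_{1}(x,y)=\one_{W}(x)\one_{W}(y)\,k^{(d)}\big(T(x),T(y)\big).
\end{equation}

For $2<p<\infty$ no map into a Hilbert space controls all large distances from above and below \cite{JR}, so we use many local maps. Let $r=R/4$, let $\Psi(u)=\mathrm{sign}(u)|u|^{p/2}$ be the Mazur map from $L^{p}$ to $L^{2}$, and define
\[
T_{z}(x)=\frac{r}{2p}\Psi\Big(\frac{x-z}{r}\Big),\qquad
k_{z}(x,y)=\one_{W\cap B(z,r)}(x)\,\one_{W\cap B(z,r)}(y)\,k^{(d)}\big(T_{z}(x),T_{z}(y)\big).
\]
Here $d$ is determined by $\lambda=\frac{r}{2p}(12J)^{-p/2}$, where $J=\lceil\log(32N/\eta)/\log(1+\eta/32)\rceil$. We draw $m$ further observations $z_{1},\dots,z_{m}$ from $P$, called \emph{anchors}, and set
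\begin{equation}\label{eq:k1large}
k_{1}=k_{z_{1}}+\dots+k_{z_{m}}.
\end{equation}
When $p=4$, the map $T_{z}$ is a signed and recentred version of the squaring feature used in \cite{WD}. Mazur maps on bounded sets have been used in a similar spirit for nearest neighbour search \cite{BG}.

Our procedure runs the $k_{0}$-test and the $k_{1}$-test on $n$ fresh observations from each distribution, and rejects if either does. It has level $\alpha$ and uses at most $3n$ observations from each distribution. Part (i) below needs only the $k_{0}$-test, and is the argument of \cite{DoBa} in our setting.

\begin{theorem}\label{thm:upper}
For $N\ge C$ the procedure gives the following bounds.
\begin{enumerate}
\item[(i)] In every separable Banach space, $n^{*}(\calX;N,R)\le CN$ if $R\ge4$.
\item[(ii)] If $1\le p\le2$ and $R\ge C$, then $n^{*}(\calX_{p};N,R)\le CN^{2/3+C/\log R}$.
\item[(iii)] If $2<p<\infty$ and $\Lambda=R/(\log N)^{p/2}\ge C$, then $n^{*}(\calX_{p};N,R)\le CN^{4/5+C/\log\Lambda}$.
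\end{enumerate}
\end{theorem}

The exponents have a simple reading. The kernel \eqref{eq:k1small} draws its signal from close pairs of observations, of which there are about $n^{2}/N$. The kernel \eqref{eq:k1large} needs a close pair and a nearby anchor, and there are about $n^{3}/N^{2}$ such triples. In both cases the signal must exceed a noise of order $\sqrt n$, caused by regions of mass about $1/n$ that the pilot sample missed.

\subsection{Reconstructed Functions}

The guarantees persist when the functions are discretised. The accuracy required of the reconstruction does not increase with the number of observations.

\begin{corollary}\label{cor:recon}
Suppose each function is replaced by a reconstruction in $\calX$. Assume that the reconstructions are produced independently, by the same possibly randomised rule in both samples, and that under each of $P$ and $Q$ the error exceeds one with probability at most $\eta/8$. Then for $R\ge C$ the bounds of Theorem \ref{thm:upper} are attained, with other constants, by tests that see only the reconstructions.
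\end{corollary}

\section{Lower Bounds for Arbitrary Tests}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $R=R(N)\ge1$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] In every non-zero separable Banach space, $n^{*}(\calX;N,R)\ge N^{2/3-o(1)}$.
\item[(ii)] If $2<p\le\infty$ and $R\le N$, there is $D\le N^{C}$ with
$n^{*}(\calX_{p};N,R)\ge n^{*}(\ell_{p}^{D};N,R)\ge N^{4/5-o(1)}$.
\item[(iii)] If $\log R=o(\sqrt{\log N})$, then $n^{*}(\calX_{\infty};N,R)\ge N^{1-o(1)}$.
\end{enumerate}
\end{theorem}

Part (i) is known \cite{Valiant,CDVV}. All three parts come from one reduction, which we describe first.

\subsection{Cluster Models}

The hard distributions consist of many clusters placed at widely scattered random locations. The position of a cluster then carries no information, and a test can use only the relative positions of observations within a cluster.

\begin{definition}
A \emph{cluster model} in a finite dimensional normed space $E$ is a random triple $\chi=(w,P_{\chi},Q_{\chi})$, consisting of a weight $w\ge1$ and two probability measures on $E$. On $E\times\{-1,1\}$ define
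\[
\nu_{\chi}=\tfrac12\big(P_{\chi}\otimes\delta_{1}+Q_{\chi}\otimes\delta_{-1}\big),\qquad
\bar\nu_{\chi}=\tfrac14(P_{\chi}+Q_{\chi})\otimes(\delta_{1}+\delta_{-1}).
\]
The \emph{shape} of $j$ labelled points $(x_{1},s_{1}),\dots,(x_{j},s_{j})$ is $(x_{2}-x_{1},\dots,x_{j}-x_{1};s_{1},\dots,s_{j})$. Let $S_{j}(\chi)$ and $\bar S_{j}(\chi)$ be its laws under $\nu_{\chi}^{\otimes j}$ and $\bar\nu_{\chi}^{\otimes j}$, and put
\[
\Delta_{j}=\bbE\big[w^{j}\big(S_{j}(\chi)-\bar S_{j}(\chi)\big)\big].
\]
\end{definition}

The signed measure $\Delta_{j}$ records what $j$ observations from one cluster reveal about their labels. From now on $\kappa=1/\log N$, and the norm of a signed measure is its total variation norm. The next lemma adapts the moment matching method for discrete distributions \cite{Valiant,DK}.

\begin{lemma}\label{lem:reduction}
Fix an integer $K\ge1$ and $\theta\in[0,1)$. Suppose that for every large $N$ there is a cluster model in a finite dimensional subspace of $\calX$, with $w\le M$ for some $M=N^{o(1)}$, and an event $\calG$ such that
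\begin{enumerate}
\item[(a)] $\norm{\Delta_{j}}=O(N^{-2})$ for $1\le j\le K$;
\item[(b)] $\bbE[w\one_{\calG^{c}}]=O(\kappa)$;
\item[(c)] on $\calG$ we have $w=1$, and there is a union $A_{\chi}$ of at most $N^{\theta}$ unit balls, depending measurably on $\chi$, with $P_{\chi}(A_{\chi})=1-O(\kappa)$ and $Q_{\chi}(A_{\chi}^{R})=O(\kappa)$ uniformly in $\chi$.
\end{enumerate}
Then $n^{*}(\calX;N,R)\ge N^{(1-\theta)2K/(2K+1)-o(1)}$.
\end{lemma}

\subsection{Hiding the Labels from Pairs and from Tuples}

Part (ii) of Theorem \ref{thm:lower} uses $K=2$. The difference of two observations must have nearly the same law whether their labels agree or not, although in most clusters equal labels mean closeness and unequal labels mean a large spike at one mesh point. We add a chain of rare clusters in which the spike is spread over $2,4,8,\dots$ mesh points, at constant Euclidean length. Their contributions telescope. For $p>2$ the fully spread spike has tiny $\ell_{p}$ norm, so it can be hidden in noise that fits inside a unit ball. The exponent $4/5$ has also arisen from uninformative pairs in a different problem, the testing of structured distributions on the line \cite{DKN}.

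Part (iii) needs every $K$. We build a finite metric space carrying two distant measures that nearly agree on all intersections of $K$ balls. This is an approximate, higher order relative of Davies' example of distinct measures that agree on all balls \cite{Davies}. A test sees functions and not only their distances, so we embed the space at random in such a way that the functions reveal nothing more. For this we use the following result.

\begin{theorem}[Solecki \cite{Sol}]\label{thm:solecki}
Every finite metric space $\Omega$ is a subspace of a finite metric space $\Omega'$ such that each isometry between two subsets of $\Omega$ extends to an isometry of $\Omega'$ onto itself.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

In the model of Definition \ref{def:class}, and for the separations in Theorem \ref{thm:main}, kernel tests attain the optimal exponent in every $\calX_{p}$. A single map into a Hilbert space suffices for $p\le2$. Maps centred at the data suffice for $2<p<\infty$, at a polynomial cost that no test can avoid. Under the supremum norm no test has a better exponent than a histogram on cells learned from the data.

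The results have limits. They concern the worst case for a fixed $\eta$. They are informative when the covering number changes little as the radius changes by a factor $R$, as for curves close to an unknown finite dimensional family. They say less about classes such as Sobolev balls, where a constant change of radius changes the covering number polynomially.

Several questions remain. We do not know whether the condition $a>p/2$ can be dropped. The lower bounds for $p>2$ allow a vanishing fraction of the mass to lie outside the $N$ balls, and we do not claim them for distributions supported entirely in those balls. Finally, the mesh in Theorem \ref{thm:lower}(iii) is finite, but our proof gives no useful bound on its size. It would be valuable to know how quickly the exponent rises from $2/3$ to $1$ as the mesh is refined.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:mmd}}

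\begin{proof}[\textbf{Proof of Lemma \ref{lem:power}}]
Write $v=\MMD_{k}(P,Q)^{2}=\bbE U$ and $\sigma=\sigma_{k}$. The integral operator $\mathcal K$ of $k$ on $L^{2}(\mu)$ is non-negative and has norm at most $\sigma$. With $f=d(P-Q)/d\mu$ and $g=\mathcal Kf$ this gives
\[
\int g^{2}d\mu\le\sigma\langle\mathcal Kf,f\rangle=\sigma v.
\]
We have $\bbE[h_{12}\mid x_{1},y_{1}]=g(x_{1})-g(y_{1})$, whose variance is therefore at most $2\sigma v$. Also $\bbE h_{12}^{2}\le16\sigma^{2}$. The variance formula for U-statistics yields
\[
\mathrm{Var}(U)\le 8\sigma v/n+64\sigma^{2}/n^{2}.
\]

Let $U'$ and $h'_{ij}$ be computed after a uniformly random permutation of the pooled sample. Exchanging the two members of the $i$th pair preserves the law of the permutation and changes the sign of every $h'_{ij}$, $j\ne i$. Hence terms indexed by different sets $\{i,j\}$ are orthogonal. Each of the four kernel values in $h'_{ij}$ involves two distinct observations, and so has second moment at most $4\sigma^{2}$. Thus $\bbE h_{ij}'^{2}\le64\sigma^{2}$ and $\bbE U'^{2}\le256\sigma^{2}/n^{2}$.

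If the test accepts, then either $U<v/2$ or $\bbP(U'\ge v/2\mid\text{data})>\alpha/2$. By the inequalities of Chebyshev and Markov, this has probability at most
\[
\frac{32\sigma}{nv}+\Big(256+\frac{2048}{\alpha}\Big)\frac{\sigma^{2}}{n^{2}v^{2}},
\]
which is at most $\beta/2$ when $C_{1}$ is large.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:imq}}]
Let $(e_{i})$ be an orthonormal basis of $\calY$ and let $g_{i}$ be independent $\calN(0,I_{d})$ vectors. Put $G(x)=\sum_{i}\langle x,e_{i}\rangle g_{i}$ where the series converges, and $G(x)=0$ otherwise. Then $G$ is jointly measurable, and $G(x)-G(y)\sim\calN(0,\norm{x-y}^{2}I_{d})$ for all $x,y$. In particular
\[
k^{(d)}(x,y)=\bbE\, e^{-|G(x)-G(y)|^{2}/2}.
\]
Let $\phi$ be the density of $\calN(0,I_{d}/2)$ and set $F(u)=\int\phi(u-G(x))\,d(P-Q)(x)$. Since $\int\phi(u-s)\phi(u-t)\,du=(2\pi)^{-d/2}e^{-|s-t|^{2}/2}$, Fubini's theorem gives
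\[
\MMD_{k^{(d)}}(P,Q)^{2}=(2\pi)^{d/2}\,\bbE\int_{\bbR^{d}}F(u)^{2}\,du.
\]

Let $B$ be the union of the balls of radius $3\sqrt d$ about the points $G(a)$, $a\in S$. The unit ball of $\bbR^{d}$ has volume at most $(2\pi e/d)^{d/2}$ and $9e<25$, so each of these balls has volume at most $(2\pi)^{d/2}5^{d}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\bbE\int_{B}F(u)\,du\le(5^{d}N)^{1/2}\,\MMD_{k^{(d)}}(P,Q).
\end{equation}
The left side equals $\int\psi\,d(P-Q)$, where $\psi(x)=\bbP(G(x)+g\in B)\in[0,1]$ and $g\sim\calN(0,I_{d}/2)$ is independent of $G$.

The vector $G(x)+g-G(a)$ has law $\calN(0,(\norm{x-a}^{2}+1/2)I_{d})$. For $x\in S^{1}$, Chernoff's bound therefore gives
\[
1-\psi(x)\le\bbP(\chi_{d}^{2}>6d)\le(6e^{-5})^{d/2}\le e^{-d}.
\]
For $x\notin S^{\lambda}$ the density of this vector is at most $(2\pi\lambda^{2})^{-d/2}$ for every $a\in S$, so $\psi(x)\le N(5/\lambda)^{d}$. Substituting both estimates into \eqref{eq:cs} completes the proof.
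\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The level is $\alpha$ conditionally on the pilot sample and the anchors. Let $(P,Q)$ be an $(N,R)$-alternative. Intersecting the two sets in Definition \ref{def:class} gives a Borel set $A$ such that
\begin{equation}\label{eq:A}
A\text{ is covered by $N$ unit balls}\quad\text{and}\quad P(A)\ge Q(A^{R})+\eta/2.
\end{equation}
This is the only property of $(P,Q)$ that we use. Partition $A$ into at most $N$ non-empty Borel sets $E_{i}$ of diameter at most $2$. Put $\mu=(P+Q)/2$ and $b(x)=\mu(B(x,R/2))$. Over the pilot sample,
\begin{equation}\label{eq:miss}
\bbP(x\in W)\le e^{-2mb(x)}.
\end{equation}
Let $P',Q'$ be the restrictions of $P,Q$ to $W$.

Suppose first that $P(A\setminus W)\ge Q(A^{R}\setminus W)+\eta/4$. Cells have diameter at most $R$, so the union of the cells that meet $A$ contains $A\setminus W$ and is contained in $A^{R}\setminus W$. By the Cauchy--Schwarz inequality, $\MMD_{k_{0}}(P,Q)^{2}\ge\eta^{2}/(32m)$. Since $\sigma_{k_{0}}\le1$, the choice of $m$ makes Lemma \ref{lem:power} applicable to $k_{0}$. Otherwise
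\begin{equation}\label{eq:light}
P'(A)\ge Q'(A^{R})+\eta/4.
\end{equation}
It is therefore enough to show that, outside an event of probability $\beta/2$ for the pilot sample and anchors, either \eqref{eq:light} fails or Lemma \ref{lem:power} applies to $k_{1}$.

\medskip\noindent\emph{Part (i).} If $R\ge4$ then $2b(x)\ge P(E_{i})$ on $E_{i}$. By \eqref{eq:miss},
\[
\bbE P'(A)\le\sum_{i}P(E_{i})e^{-mP(E_{i})}\le N/m.
\]
So \eqref{eq:light} has probability at most $4N/(\eta m)$, which is at most $\beta/2$ for $n\ge CN$.

\medskip\noindent\emph{Part (ii).} Choose one point in each $E_{i}$ and let $S$ be the set of their images under $T$. Then $T(A)\subset S^{1}$ and $T^{-1}(S^{\lambda})\subset A^{R}$. Apply Proposition \ref{prop:imq} to the images of $P'$ and $Q'$. Under \eqref{eq:light}, and using \eqref{eq:d}, we obtain
\[
\MMD_{k_{1}}(P,Q)^{2}\ge(\eta/8)^{2}\,5^{-d}N^{-1}.
\]
If $\norm{x-y}>R/2$ then $\norm{T(x)-T(y)}\ge\lambda/5$, and so $k_{1}(x,y)\le(5/\lambda)^{d}\le1/N$. Together with \eqref{eq:miss} this gives
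\[
\bbE\sigma_{k_{1}}^{2}\le\int b\,e^{-2mb}\,d\mu+N^{-2}\le m^{-1}+N^{-2}.
\]
Hence $\sigma_{k_{1}}\le C(n^{-1/2}+N^{-1})$ with probability at least $1-\beta/2$. Lemma \ref{lem:power} then applies for $n\ge C5^{d}N^{2/3}$, and \eqref{eq:d} gives the stated bound.

\medskip\noindent\emph{Part (iii).} For real $s,t$,
\[
2^{1-p/2}|s-t|^{p/2}\le|\Psi(s)-\Psi(t)|\le\tfrac p2|s-t|\max(|s|,|t|)^{p/2-1}.
\]
Integrating and using H\"older's inequality shows that, for $x,y\in B(z,r)$,
\begin{equation}\label{eq:mazur}
\frac{r}{2p}\Big(\frac{\norm{x-y}}{2r}\Big)^{p/2}\le\norm{T_{z}(x)-T_{z}(y)}_{L^{2}}\le\frac{\norm{x-y}}{2}.
\end{equation}
Put $\rho=r/(2J)$. Since $J\le C\log N$, both $\rho$ and $\lambda$ are at least $c\Lambda$. We may therefore assume $\rho>6$ and $\lambda\ge25$.

Fix a pilot sample satisfying \eqref{eq:light}. We cut $A\cap W$ into well separated pieces by region growing \cite{LR}. Call the sets $E_{i}\cap W$ \emph{blocks}, and discard those of $P$-measure less than $\eta/(32N)$. While blocks remain, choose a point $a$ in one of them and let $V_{j}$ be the union of the remaining blocks that meet $B(a,j\rho)$. Take the least $j\ge0$ with
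\[
P(V_{j+1})\le(1+\eta/32)P(V_{j}).
\]
As $P(V_{0})\ge\eta/(32N)$, the definition of $J$ forces $j\le J-1$. Declare $V_{j}$ to be a \emph{piece}, and remove all blocks contained in $V_{j+1}$.

This piece lies in $B(a,j\rho+2)$, so its diameter is at most $2J\rho=r$. Later pieces avoid $B(a,(j+1)\rho)$, so they are at distance at least $\rho-2>2\rho/3$ from it. Denote the pieces by $A_{1},A_{2},\dots$ and let $N_{l}$ be the number of blocks in $A_{l}$. Then the sets $A_{l}^{\rho/3}$ are disjoint subsets of $A^{R}$, and
\[
\sum_{l}N_{l}\le N,\qquad\sum_{l}P(A_{l})\ge P'(A)-\eta/16.
\]

Let $z\in A_{l}$, so that $A_{l}\subset W\cap B(z,r)$. Let $S$ consist of the images under $T_{z}$ of one point from each block of $A_{l}$. By \eqref{eq:mazur} and the definition of $\lambda$, the map $T_{z}$ sends $A_{l}$ into $S^{1}$ and sends $B(z,r)\setminus A_{l}^{\rho/3}$ outside $S^{\lambda}$. Apply Proposition \ref{prop:imq} to the images of the restrictions of $P',Q'$ to $B(z,r)$. With \eqref{eq:d} this gives
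\[
(5^{d}N_{l})^{1/2}\,\MMD_{k_{z}}(P,Q)\ge\delta_{l}:=\Big(1-\frac{\eta}{32}\Big)P(A_{l})-Q'(A_{l}^{\rho/3})-\frac{\eta}{32N^{2}}.
\]
By \eqref{eq:light}, $\sum_{l}\delta_{l}\ge\eta/4-\eta/16-\eta/32-\eta/32=\eta/8$. The pieces with $\delta_{l}<\eta N_{l}/(16N)$ contribute at most $\eta/16$ to this sum. Since $\delta_{l}\le P(A_{l})$, the other pieces have total $P$-measure at least $\eta/16$, and every $z$ in one of them satisfies
\[
\MMD_{k_{z}}(P,Q)^{2}\ge(\eta/16)^{2}5^{-d}N^{-2}.
\]
If $m\ge C$, at least $\eta m/32$ anchors fall in these pieces with probability at least $1-\beta/4$. Squared MMD is additive in the kernel, so on that event
\begin{equation}\label{eq:signal}
\MMD_{k_{1}}(P,Q)^{2}\ge c\,m\,5^{-d}N^{-2}.
\end{equation}

It remains to bound $\sigma_{k_{1}}$. Let $\xi(x)$ be the number of anchors in $B(x,r)$. It is binomial with mean at most $2mb(x)$, and it is independent of $W$. Since
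\[
0\le k_{1}(x,y)\le\one_{W}(x)\,\xi(x)\,\one\{\norm{x-y}\le R/2\},
\]
inequality \eqref{eq:miss} gives
\[
\bbE\sigma_{k_{1}}^{2}\le\int b\,(2mb+4m^{2}b^{2})\,e^{-2mb}\,d\mu\le C/m.
\]
So $\sigma_{k_{1}}\le Cm^{-1/2}$ with probability at least $1-\beta/4$. By \eqref{eq:signal}, Lemma \ref{lem:power} applies once $n^{5/2}\ge C5^{d}N^{2}$. The bound now follows from \eqref{eq:d} and $\lambda\ge c\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:recon}}]
Let $\tilde P,\tilde Q$ be the laws of the reconstructions. They coincide when $P=Q$. If $A$ satisfies \eqref{eq:A}, then $A^{1}$ is covered by $N$ balls of radius $2$, and
\[
\tilde P(A^{1})\ge P(A)-\eta/8\ge Q(A^{R})+3\eta/8\ge\tilde Q\big((A^{1})^{R-2}\big)+\eta/4.
\]
After dividing all functions by two, this is \eqref{eq:A} with $R/2-1$ and $\eta/2$ in place of $R$ and $\eta$. The proof of Theorem \ref{thm:upper} therefore applies.
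\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reduction}}]
Let $\pi$ be the law of $\chi$ and set
\[
N_{0}=\tfrac12N^{1-\theta},\qquad n=\big\lfloor\kappa M^{-2}N_{0}^{2K/(2K+1)}\big\rfloor,\qquad\varepsilon=4n/N_{0}.
\]
Then $\kappa n\to\infty$ and $M\varepsilon\to0$. We show that $n$ observations are insufficient when $N$ is large.

\medskip\noindent\emph{The random alternative.} Draw \emph{signal clusters} from a Poisson process of intensity $N_{0}e^{\varepsilon w}\pi(d\chi)$, and give each the mass $\varepsilon w$. Independently draw \emph{decoy clusters} with intensity $\kappa n\,\pi(d\chi)$. Give each decoy mass one, and replace both of its measures by $(P_{\chi}+Q_{\chi})/2$. Translate every cluster by an independent vector $\zeta\sim\calN(0,\tau^{2}I)$, in fixed coordinates on the subspace. Let $\Sigma$ be the total mass, and let $P$ and $Q$ be the mixtures of the translated measures with weights proportional to the masses. If there are no clusters take $P=Q=\delta_{0}$. The random null is obtained by replacing both $P$ and $Q$ by $(P+Q)/2$.

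The number of signal clusters in $\calG$ is Poisson with mean $(1+o(1))N_{0}$. By (b), all other clusters have expected total mass $O(\kappa n)$. Hence $\Sigma/n\to4$ in probability. Let $A$ be the union of the translated sets $A_{\chi}$ over the signal clusters in $\calG$. With probability tending to one, $A$ consists of at most $2N_{0}N^{\theta}=N$ unit balls, and $P(A)\to1$ in probability by (c).

The sets $A_{\chi}^{R}$ are bounded. So, for fixed $N$, the mass that any cluster gives to the translated sets $A_{\chi}^{R}$ of the other clusters tends to zero in probability as $\tau\to\infty$. For $\tau=\tau(N)$ large enough, (c) then gives $Q(A^{R})\to0$ in probability. Thus $(P,Q)$ is an $(N,R)$-alternative with probability tending to one.

\medskip\noindent\emph{Poisson sampling.} Let each cluster emit a Poisson number of independent labelled points, with mean equal to its mass. Before translation the points have law $\nu_{\chi}$ for signal clusters under the alternative, and law $\bar\nu_{\chi}$ in all other cases. Given the clusters, the two labels provide independent samples from the two distributions under test, with independent Poisson$(\Sigma/2)$ sizes. Both sizes exceed $n$ with probability tending to one.

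A test as in Definition \ref{def:class} could be applied to $n$ randomly selected points of each label. It would reject with probability at most $\alpha+o(1)$ under the random null and at least $1-\beta-o(1)$ under the random alternative. As $\alpha+\beta<1$, it suffices to prove that the total variation distance between the two laws of the labelled point set tends to zero.

\medskip\noindent\emph{Reduction to shapes.} Condition on everything except the translations. The first point emitted by a cluster is then $x_{1}+\zeta$ with $x_{1}$ fixed, and the total variation distance between its law and $\calN(0,\tau^{2}I)$ tends to zero as $\tau\to\infty$. There are finitely many clusters. So, after increasing $\tau(N)$, the point set under either hypothesis is within $o(1)$ in total variation of the one obtained by placing the emitted shapes with their first points at independent $\calN(0,\tau^{2}I)$ positions. It is therefore enough to compare the two collections of shapes.

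These are Poisson processes, with intensities $\calI$ under the alternative and $\bar\calI$ under the null. Write $\Pi_{j}=\bbE\bar S_{j}(\chi)$. A signal cluster emits $j$ points with probability $e^{-\varepsilon w}(\varepsilon w)^{j}/j!$, and the decoys are the same under both hypotheses. Hence, on shapes of size $j\ge1$,
\[
\calI-\bar\calI=\frac{N_{0}\varepsilon^{j}}{j!}\Delta_{j},\qquad\bar\calI\ge\frac{\kappa n}{e\,j!}\Pi_{j}.
\]
From $\nu_{\chi}\le2\bar\nu_{\chi}$ we get $|d\Delta_{j}/d\Pi_{j}|\le(2M)^{j}$. With $u=d\calI/d\bar\calI$, the Kullback--Leibler divergence between the two processes is
\[
\int(u\log u-u+1)\,d\bar\calI\le\int(u-1)^{2}\,d\bar\calI\le\frac{eN_{0}^{2}}{\kappa n}\sum_{j\ge1}\frac{\varepsilon^{2j}}{j!}\int\Big(\frac{d\Delta_{j}}{d\Pi_{j}}\Big)^{2}d\Pi_{j}.
\]
Bound the last integral by $(2M)^{j}\norm{\Delta_{j}}$ for $j\le K$, and by $(2M)^{2j}$ for $j>K$. By (a) and the choice of $n$, the divergence is at most
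\[
\frac{N_{0}^{2}}{\kappa n}\,O\big(N^{-2}+(M\varepsilon)^{2K+2}\big)=O\Big(\frac1{\kappa n}+\frac{M^{2K+2}n^{2K+1}}{\kappa N_{0}^{2K}}\Big)=O\Big(\frac1{\kappa n}+\kappa^{2K}\Big).
\]
This tends to zero, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(i)}]
The shape of one point is its label, so $\Delta_{1}=0$ in every cluster model. Take $w=1$, $P_{\chi}=\delta_{0}$ and $Q_{\chi}=\delta_{x}$ with $\norm x>R+1$, and apply Lemma \ref{lem:reduction} with $K=1$ and $\theta=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(ii)}]
Let $p'=p$ if $p<\infty$ and $p'=4$ otherwise, so that $\norm{\cdot}_{p}\le\norm{\cdot}_{p'}$ on $\bbR^{D}$. Let $D=2^{h}$ be the least power of two with $D^{1/2-1/p'}\ge N^{3}$. Put
\[
s=(R+2)\log N,\qquad M=h\log N,\qquad\pi_{0}=(1+h/M^{2})^{-1}.
\]
For $B\subset\{1,\dots,D\}$ let $I_{B}$ be the projection onto the coordinates in $B$. For $0\le l\le h$, let $\Gamma_{l}$ be the average of the measures $\calN(0,s^{2}2^{-l}I_{B})$ over the dyadic blocks $B$ of length $2^{l}$. Put $\Gamma_{-1}=\delta_{0}$ and $\gamma=\Gamma_{h}=\calN(0,s^{2}I/D)$.

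A cluster is generated in three steps.
\begin{enumerate}
\item With probability $\pi_{0}$ it has type $0$. Then $w=1$, and its two measures are $\delta_{0}$ and $\delta_{x}$, where $x$ is drawn from $\Gamma_{0}$. For each $1\le l\le h$, with probability $\pi_{0}/M^{2}$ it has type $l$. Then $w=M$, and its two measures are $\calN(0,s^{2}2^{-l}I_{B})$ and $\calN(0,s^{2}2^{-l}I_{B'})$, where $B,B'$ are the two halves of a uniformly chosen dyadic block of length $2^{l}$.
\item Both measures are convolved with the noise law $\calN(0,is^{2}I/(2D))$, where $i$ is chosen independently and uniformly from $\{0,\dots,N^{2}-1\}$.
\item The two measures are named $P_{\chi}$ and $Q_{\chi}$ in a uniformly random order.
\end{enumerate}

Consider the difference of two independent points from a cluster of type $l$, before step 2, averaged over the choices in step 1 and the order of the measures. If the points come from the same measure, its law is $\Gamma_{l-1}$. If they come from different measures, its law is $\Gamma_{l}$. This holds for all $0\le l\le h$. Step 2 convolves either law with $\gamma^{*i}$.

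Let $S_{=}$ and $S_{\ne}$ be the expectations of $w^{2}$ times the law of the difference, for equal and unequal labels respectively. For every type, its probability multiplied by $w^{2}$ equals $\pi_{0}$. Both sums below therefore telescope:
\[
S_{=}-S_{\ne}=\pi_{0}\Big(\sum_{l=0}^{h}(\Gamma_{l-1}-\Gamma_{l})\Big)*\Big(\frac1{N^{2}}\sum_{i=0}^{N^{2}-1}\gamma^{*i}\Big)=\frac{\pi_{0}}{N^{2}}\big(\delta_{0}-\gamma^{*N^{2}}\big).
\]
By the symmetry in step 3, the part of $\Delta_{2}$ with labels $(s_{1},s_{2})$ is $s_{1}s_{2}(S_{=}-S_{\ne})/8$. Hence $\norm{\Delta_{2}}\le N^{-2}$, and condition (a) of Lemma \ref{lem:reduction} holds with $K=2$.

Let $\calG$ be the event that the type is $0$ and $\norm x_{p}>R+2$. The vector $x$ has a single non-zero coordinate, with law $\calN(0,s^{2})$. So $\bbE[w\one_{\calG^{c}}]\le\kappa+h/M=2\kappa$, which is (b). For every $i$, the noise in step 2 has expected $\ell_{p}$ norm at most
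\[
CNsD^{1/p'-1/2}\le CsN^{-2}=O(\kappa),
\]
where we used $R\le N$. By Markov's inequality, (c) holds with $\theta=0$ and with $A_{\chi}$ the unit ball about the mean of $P_{\chi}$. Since $M=O(\log^{2}N)$, Lemma \ref{lem:reduction} gives the bound for $\ell_{p}^{D}$. It holds in $\calX_{p}$ because $\ell_{p}^{D}$ is isometric to a subspace of it.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(iii)}]
Fix $K\ge1$ and $\theta\in(0,1)$, on which implied constants may depend. We verify the hypotheses of Lemma \ref{lem:reduction}. The result then follows by letting $K\to\infty$ and $\theta\to0$.

Let $H$ be the least integer with $2^{H}>R+1$, and put
\[
q=\lceil6H/\theta\rceil,\qquad b=\lceil2^{q}H\log N\rceil+1,\qquad V=\lfloor N^{\theta/H}\rfloor.
\]
Since $H=o(\sqrt{\log N})$, we have $\log(Kq^{2}b^{2})=O(H+\log\log N)=o(H^{-1}\log N)$. For large $N$ it follows that $Kq^{2}b^{2}/V\le N^{-\theta/(2H)}$, and hence
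\begin{equation}\label{eq:small}
(Kq^{2}b^{2}/V)^{q+1}\le N^{-3}.
\end{equation}

\noindent\emph{Step 1: a signed measure that is nearly invisible to $K$ vertices of a graph.} Let $\omega(t)$, for $t\in\{1,b,2b,\dots,qb\}$, be the Lagrange weights that satisfy $\sum_{t}\omega(t)g(t)=g(0)$ for all polynomials $g$ of degree at most $q$. They sum to one, and the Lagrange formula gives $|\omega(jb)|=\binom qj/(jb-1)$. Therefore
\begin{equation}\label{eq:weights}
\sum_{j=1}^{q}|\omega(jb)|\le\kappa/H,\qquad|\omega(1)-1|\le\kappa/H.
\end{equation}
Let $\calV$ be the set of words over the alphabet $\{1,\dots,V\}$ with length in $\{1,b,\dots,qb\}$. Two words are \emph{adjacent} if they share a letter, so every word is adjacent to itself. Let $f$ be the signed measure on $\calV$ that spreads the mass $\omega(t)$ uniformly over the words of length $t$. It has total mass one, and $1\le\norm f^{H}\le e^{2\kappa}$ by \eqref{eq:weights}.

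Take at most $K$ words, and let $u\le Kqb/V$ be the fraction of the alphabet that they use. The set of words adjacent to none of them has $f$-measure $\sum_{t}\omega(t)(1-u)^{t}$. By Taylor's theorem, $(1-u)^{t}$ differs by at most $(tu)^{q+1}$ from $\sum_{j\le q}\binom tj(-u)^{j}$. The latter is a polynomial in $t$ of degree at most $q$, with value one at $t=0$. So by \eqref{eq:small} the $f$-measure in question is $1+O(N^{-3})$. Inclusion--exclusion now gives the following property.
\begin{quote}
$(\ast)$ For any $j\le K$ words $v_{1},\dots,v_{j}$, the image of $f$ under the map $v\mapsto(\one\{v\text{ is adjacent to }v_{i}\})_{i\le j}$ is within $O(N^{-3})$ in norm of the point mass at $(0,\dots,0)$.
\end{quote}

\noindent\emph{Step 2: a metric space.} Let $\Omega=\{-1,1\}\times\calV^{H}\times\{1,\dots,N^{3}\}$, with coordinates numbered $0,\dots,H+1$, and let $a_{l}=2^{H-l}$. If $x\ne y$ first differ in coordinate $l$, define
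\[
\varrho(x,y)=\begin{cases}
a_{l}&\text{if $l=0$, or if $1\le l\le H$ and $x_{l},y_{l}$ are adjacent},\\
2a_{l}&\text{otherwise}.
\end{cases}
\]
To check the triangle inequality, take three distinct points. If all three pairs first differ in the same coordinate $l$, all distances lie in $[a_{l},2a_{l}]$. Otherwise two of the points agree up to and including the coordinate $l$ in which they first differ from the third. These two are within $a_{l}$ of each other, and are at a common distance, at least $a_{l}$, from the third. So $\varrho$ is a metric.

For $1\le l\le H+1$, let $\Omega_{l}$ be the product of the coordinates $l,\dots,H+1$, with the metric given by the same formula. Let $F_{l}$ be the product of $H+1-l$ copies of $f$ with the uniform law on the last coordinate. It is a signed measure on $\Omega_{l}$ of total mass one. For $j\le K$ and $z_{1},\dots,z_{j}\in\Omega_{l}$, compare the image of $F_{l}$ under $x\mapsto(\varrho(x,z_{i}))_{i\le j}$ with the point mass at $(2a_{l},\dots,2a_{l})$. Let $e_{l}$ be the largest norm of the difference. Clearly $e_{H+1}\le2KN^{-3}$.

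Let $l\le H$ and fix $x_{l}=v$. The distances from $x$ to those $z_{i}$ whose $l$th coordinate equals $v$ are distances in $\Omega_{l+1}$. At a cost of $e_{l+1}$ they may all be replaced by $2a_{l+1}=a_{l}$, which is the value prescribed for adjacent words. The remaining distances are $a_{l}$ or $2a_{l}$ according to adjacency with $v$. Since $v$ is adjacent to itself, integrating over $v$ and using $(\ast)$ gives
\[
e_{l}\le\norm f\,e_{l+1}+O(N^{-3}).
\]
Hence $e_{1}=O(HN^{-3})=O(N^{-2})$.

Now let $F=(\delta_{1}-\delta_{-1})\otimes F_{1}$ and $z_{1},\dots,z_{j}\in\Omega$. For either value of $x_{0}$, the image of $F_{1}$ under $x\mapsto(\varrho(x,z_{i}))_{i\le j}$ is within $e_{1}$ of the point mass at $(a_{0},\dots,a_{0})$, because $2a_{1}=a_{0}$. So the image of $F$ has norm at most $2e_{1}$. The positive and negative parts of $F$ both have mass $\norm f^{H}\ge1$. Let $P_{0}$ and $Q_{0}$ be their normalisations. We have proved the following.
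\begin{quote}
$(\ast\ast)$ For any $j\le K$ points $z_{1},\dots,z_{j}\in\Omega$, the laws of $(\varrho(x,z_{i}))_{i\le j}$ under $x\sim P_{0}$ and under $x\sim Q_{0}$ differ by $O(N^{-2})$ in norm.
\end{quote}

Let $\Omega^{\pm}$ be the set of points with $x_{0}=\pm1$ whose $H$ words all have length one. By \eqref{eq:weights},
\begin{equation}\label{eq:mass}
P_{0}(\Omega^{+})=Q_{0}(\Omega^{-})=\big(\omega(1)/\norm f\big)^{H}=1-O(\kappa).
\end{equation}
Points that differ only in the last coordinate are at distance $2a_{H+1}=1$. So $\Omega^{+}$ is covered by $V^{H}\le N^{\theta}$ unit balls with centres in $\Omega^{+}$. Every point of $\Omega^{-}$ is at distance $2^{H}>R+1$ from all of these centres.

\medskip\noindent\emph{Step 3: a random embedding.} Take $\Omega'$ from Theorem \ref{thm:solecki}. The map $\iota(x)=(\varrho(x,y))_{y\in\Omega'}$ embeds $\Omega'$ isometrically in $\ell_{\infty}^{|\Omega'|}$, which is isometric to a subspace of $C([0,1])$. Let $g$ be a uniformly random element of the finite isometry group of $\Omega'$. Our cluster model has $w=1$, and $P_{\chi},Q_{\chi}$ are the images of $P_{0},Q_{0}$ under $\iota\circ g$. Take $M=1$ and let $\calG$ be the sure event. Condition (b) is trivial, and (c) follows from \eqref{eq:mass} and the covering above.

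To prove (a), let $\nu_{0},\bar\nu_{0}$ be the labelled laws built from $P_{0},Q_{0}$. For $j\le K$,
\[
\nu_{0}^{\otimes j}-\bar\nu_{0}^{\otimes j}=\sum_{i=1}^{j}\nu_{0}^{\otimes(i-1)}\otimes(\nu_{0}-\bar\nu_{0})\otimes\bar\nu_{0}^{\otimes(j-i)},\qquad
\nu_{0}-\bar\nu_{0}=\tfrac14(P_{0}-Q_{0})\otimes(\delta_{1}-\delta_{-1}).
\]
In the $i$th term fix all points except the $i$th and apply $(\ast\ast)$. This shows that the joint laws of the labels and the distance matrix under $\nu_{0}^{\otimes j}$ and $\bar\nu_{0}^{\otimes j}$ differ by $O(N^{-2})$.

If two tuples in $\Omega$ have the same distance matrix, then by Theorem \ref{thm:solecki} some isometry of $\Omega'$ maps one to the other. Their images under $\iota\circ g$ therefore have the same law. Thus, after averaging over $g$, the embedded labelled tuple is obtained from the labels and the distance matrix by one Markov kernel, which is the same under both hypotheses. Neither this kernel nor the passage to shapes increases the total variation norm. Hence $\norm{\Delta_{j}}=O(N^{-2})$ for all $j\le K$, as required.
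\end{proof}

\end{document}
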